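# Sum-of-Squares Integrality Gaps for Degree Lower-bounded Arborescences and Max-Min Allocation

Claude

*Autonomous unpublished manuscript*

We study the power of lift-and-project methods for MaxMin allocation of indivisible goods. For the special case MaxMinDegree Arborescence on $N$ vertices, Bateni, Charikar and Guruswami showed that $t$ rounds of Sherali-Adams bring the integrality gap of the natural LP down to $\max\{\mathrm{polylog}\,N,\ N^{O(1/t)}\}$. They asked for the true gap. A polynomial lower bound was known only for one round.

We show that the gap is $N^{\Omega(1/t)}$ for every $t$ up to a small constant times $\log N$. Hence it is $N^{\Theta(1/t)}$ for $t=O(\log N/\log\log N)$. The lower bound is unconditional, and holds on layered graphs with a single source. It also applies to the stronger sum-of-squares hierarchy, started from either the natural LP or the configuration LP.

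For general MaxMin Allocation there is no such tradeoff. On instances with $N$ players and items, the configuration LP can have a gap of $N^{\Omega(1)}$ after $N^{\Omega(1)}$ levels of sum-of-squares, even if each item is useful to at most three players.

Both results come from one construction. It joins two incompatible partial solutions by a sequence of random matchings, and we prove that the outcome is positive semidefinite.

**Key Words and Phrases:** Configuration LP, fair allocation, integrality gap, Sherali-Adams hierarchy, sum-of-squares hierarchy

## 1. INTRODUCTION

In MaxMin Allocation we are given players, items, and a utility $p_{ij}\ge 0$ of each item $j$ for each player $i$. Utilities are additive. The items are to be divided so that the smallest total utility of a player is as large as possible.

Bateni et al. [2009] isolated a graph problem that carries much of the difficulty. In a digraph, a *source* has no incoming edge and a *sink* has no outgoing edge. An *$M$-pyramid* is a family of disjoint arborescences, one rooted at each source, in which every vertex that is not a sink of the digraph has at least $M$ children. MaxMinDegree Arborescence asks for an $M$-pyramid with $M$ maximum.

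Their algorithm can be viewed as rounding the Sherali-Adams hierarchy. It needs $O(1/\epsilon)$ rounds for ratio $N^\epsilon$, and $O(\log N/\log\log N)$ rounds for a polylogarithmic ratio. Their paper ends by asking for the tight integrality gap of this hierarchy. We answer the question up to a constant factor in the exponent.

### 1.1 Previous work

Bansal and Sviridenko [2006] introduced the configuration LP for MaxMin Allocation, and gave instances with $n$ players and gap $\Omega(\sqrt n)$. Asadpour and Saberi [2007] matched this up to logarithmic factors. Chakrabarty et al. [2009] first transform the instance and then solve a different LP. They obtain an $\tilde O(N^\epsilon)$-approximation in time $N^{O(1/\epsilon)}$. For MaxMinDegree Arborescence, the quasipolynomial time ratio was improved to $\mathrm{poly}(\log\log N)$ by Bamas and Rohwedder [2023], and to a constant by Li [2026].

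The work closest to ours is by Bamas [2025], who allows the required out-degree to vary between vertices. He gives graphs of depth three on which a polynomial gap survives one round of Sherali-Adams. He also builds graphs of depth $\ell$, and conjectures that on them a gap of $N^{\Omega(1/\ell)}$ survives $\Omega(\ell)$ rounds. He proves this for the weaker *path hierarchy*. The same paper contains a many-round lower bound, due to Rohwedder, for the assignment LP. That bound uses restricted assignment instances, on which the configuration LP already has a constant gap.

Azar et al. [2026] recently ruled out a polynomial time polylogarithmic approximation, assuming the Almost-Exponential Time Hypothesis. Their lower bound on the running time is roughly $N^{(\log N)^{1/6}}$, far below the cost of $\log N/\log\log N$ rounds. For hierarchy lower bounds on the related Directed Steiner Tree problem, see [arXiv:2612.22610; arXiv:2612.31515].

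### 1.2 Contributions

The relaxations are defined in Section 2. Level $t$ of sum-of-squares is at least as strong as $t$ rounds of Sherali-Adams.

**Theorem 1.1.** *There is a constant $M_0$ such that, for all integers $t\ge1$ and $M\ge M_0$, there is a layered digraph with one source, depth $24(4t+5)$ and at most $M^{288t}$ vertices with the following properties.*

1. *Its optimum is less than $M^{19/20}$.*
2. *Level $t$ of sum-of-squares is feasible for the value $M$, over both the natural LP and the configuration LP.*

Take $M=\lfloor N^{1/(288t)}\rfloor$. Together with the upper bound $\max\{\mathrm{polylog}\,N,N^{O(1/t)}\}$ of Bateni et al. [2009, Sections 1.2 and 6], this gives the following.

**Corollary 1.2.** *For a constant $c>0$ and all $1\le t\le c\log N$, the worst gap of the natural LP after $t$ rounds of either hierarchy, over digraphs with at most $N$ vertices, is $N^{\Omega(1/t)}$. If also $t=O(\log N/\log\log N)$, it is $N^{\Theta(1/t)}$.*

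In particular, a polylogarithmic gap requires $\Omega(\log N/\log\log N)$ rounds. Theorem 1.1 also gives the dependence on depth that Bamas conjectured, although on different graphs from his.

One might hope that the same hierarchies also recover the guarantee of Chakrabarty et al. for the general problem. They fail to do so even with polynomially many rounds. Call an instance *DegreeThree* if every item has nonzero utility for at most three players.

**Theorem 1.3.** *For every sufficiently large $t$ there is a DegreeThree instance of MaxMin Allocation, with utilities in $\{0,1,\infty\}$ and $t^{O(1)}$ players and items, on which level $t$ of sum-of-squares over the configuration LP has gap at least $t$.*

Here is the idea. Flow enters a collection of *hubs* in large indivisible lumps. Each hub has a few private exits, and the remaining exits are shared and scarce. An integral solution visits few hubs, so it cannot use most private exits. This is a variant of the example of Bansal and Sviridenko.

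We find two distributions for the amounts of flow in the hubs that have the same low moments. The first is integral in lumps, so it suits the entrances. The second fills every private exit, so it suits the exits. Between entrances and exits we place $\Theta(t)$ random matchings. A monomial of low degree misses one of the matchings, and its probability is then a polynomial in the amount of flow. Such a monomial cannot tell the two distributions apart.

The main step is positive semidefiniteness. We cut each hub at its middle layer and split the square of a polynomial into orthogonal parts. Each part is nonnegative under its own hybrid of the two distributions.

Three ingredients come from earlier work. Matching moments is a standard device in distribution testing [Raskhodnikova et al. 2009]. Our interpolation nodes follow the dual polynomial for OR of Špalek [2008]. The symmetry reduction in Section 4.4 is of the kind used by Potechin [2019].

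### 1.3 Organization

Section 2 gives definitions and the results we quote. Section 3 constructs the distributions. Section 4 builds the sum-of-squares solution on an auxiliary network. Theorems 1.1 and 1.3 are derived from it in Sections 5 and 6.

## 2. PRELIMINARIES

We write $(z)_k=z(z-1)\cdots(z-k+1)$ and $x_U=\prod_{u\in U}x_u$.

### 2.1 The relaxations

Both LPs test a target value $M$. The natural LP for MaxMinDegree Arborescence has a variable $x_e\ge0$ for each edge. Let $\mathrm{in}(v)=\sum_{e\in\delta^-(v)}x_e$, except that $\mathrm{in}(v)=1$ for a source. The constraints are

$$\mathrm{in}(v)\le 1\quad\text{for all } v,\qquad \sum_{e\in\delta^+(v)}x_e=M\cdot \mathrm{in}(v)\quad\text{for all non-sinks } v.$$

The configuration LP has a variable $x_{iC}\ge0$ for each player $i$ and each bundle $C$ worth at least $M$ to $i$. Its constraints are

$$\sum_C x_{iC}=1\quad\text{for all players } i,\qquad \sum_i\sum_{C\ni j}x_{iC}\le1\quad\text{for all items } j.$$

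To apply it to a digraph, make every non-sink a player and every non-source an item. Player $v$ has utility $\infty$ for item $v$, and utility $1$ for each out-neighbor of $v$. This preserves the optimum [Bateni et al. 2009, Lemma 4.6].

**Definition 2.1.** *Level $t$ of sum-of-squares* over an LP is feasible if there is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2t+2$ such that:

- $\tilde{\mathbf E}[1]=1$, and $\tilde{\mathbf E}[f^2]\ge0$ whenever $\deg f\le t+1$;
- $\tilde{\mathbf E}[gf]=0$ whenever $g=0$ is an equation of the LP or $g=x^2-x$ for a variable $x$, and $\deg(gf)\le 2t+2$;
- $\tilde{\mathbf E}[gf^2]\ge0$ whenever $g\ge0$ is an inequality of the LP and $\deg f\le t$.

The *gap* is the largest feasible target divided by the optimum.

Taking $f$ to be a product of at most $t$ factors of the form $x$ or $1-x$ gives the constraints of $t$ rounds of Sherali-Adams.

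### 2.2 Known results

**Fact 2.2** [Grigoriev 2001]. *Let $s$ be a positive integer and let $z$ be real with $s\le z\le n-s$. Consider the linear functional on $\mathbb R[x_1,\dots,x_n]$ that sends a monomial in $k$ distinct variables to $(z)_k/(n)_k$. It is nonnegative on the square of every polynomial of degree at most $s$.*

**Fact 2.3** [Weil 1948]. *If $H$ is prime and $g\in\mathbb F_H[x]$ has degree $D$ with $1\le D<H$, then $\left|\sum_{x\in\mathbb F_H}e^{2\pi \mathrm i g(x)/H}\right|\le(D-1)\sqrt H$.*

**Fact 2.4** [Ingham 1937]. *For all large $X$ there is a prime in $[X-X^{2/3},X]$.*

### 2.3 Parameters

Fix $t\ge1$, and let $r=t+1$ and $h=4r+1$. Let $\Lambda\ge\max\{h^2,\Lambda_0\}$ be an integer, where $\Lambda_0$ is a large absolute constant. A lump will consist of $\Lambda$ units of flow. Put

$$K=\Lambda^{10},\qquad D=2h,\qquad Q=D^2\Lambda,\qquad W=Q\Lambda,\qquad p=h/\Lambda .$$

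Note that $Q\le4\Lambda^2$, $W\le4\Lambda^3$ and $p\le\Lambda^{-1/2}$.

## 3. MATCHING THE MOMENTS

We begin with the number of lumps in a single hub. Under the first distribution below it is an integer. Under the second it is never less than $p$, and its mean is barely more than $p$.

**Lemma 3.1.** *There are probability distributions $\nu_0$ on $\{0,1,\dots,Q\}$ and $\nu_1$ on $\{p\}\cup\{1,\dots,Q\}$ with the same moments of order at most $D$. Their common mean $\mu$ satisfies $p\le\mu\le p(1+7/\Lambda)$.*

*Proof.* Consider the $D+2$ nodes

$$0<p<1<\Lambda<4\Lambda<9\Lambda<\dots<(D-1)^2\Lambda .$$

Give a node $z$ the weight $\sigma(z)=\prod_{z'\ne z}|z-z'|^{-1}$. The divided difference over these nodes vanishes on polynomials of degree at most $D$, and its coefficients are the numbers $\sigma(z)$ with alternating signs.

Let $\nu_0$ be proportional to $\sigma$ on the nodes $0,1,4\Lambda,\dots$, and let $\nu_1$ be proportional to $\sigma$ on the other nodes $p,\Lambda,9\Lambda,\dots$. The constant polynomial shows that the two normalizing factors agree. Hence the moments agree.

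For $1\le j\le n=D-1$ we have

$$\prod_{k\le n,\ k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\le2 .$$

Therefore

$$\nu_1(\Lambda j^2)\le\frac{\sigma(\Lambda j^2)}{\sigma(p)}=\frac{p(1-p)}{\Lambda j^2(\Lambda j^2-1)}\prod_{k\ne j}\frac{\Lambda k^2-p}{\Lambda|k^2-j^2|}\le\frac{4p}{\Lambda^2j^4}.$$

It follows that $0\le\mu-p\le\sum_j4p/(\Lambda j^2)\le7p/\Lambda$. □

For many hubs we need a hybrid of the two distributions, with a total that is controlled in every outcome.

**Lemma 3.2.** *There is an integer $H\le\Lambda^{11}$ such that, for each $S\subseteq[H]$ with $|S|\le h$, there is a random vector $\phi^S\in\mathbb R^H$ with the following properties.*

1. *Its coordinates are $D$-wise independent. Those in $S$ have distribution $\nu_0$, and the others have distribution $\nu_1$.*
2. *In every outcome, $K-4\Lambda^9\le\sum_i\phi^S_i\le K-\Lambda^9$ and $\sum_i(\phi^S_i-p)\le8\Lambda^9$.*

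*In particular, the expectation of a polynomial of degree at most $D$ in $\phi^S$ does not depend on $S$.*

*Proof.* Let $X=(K-2\Lambda^9)/\mu$. Since $1/\Lambda\le\mu\le1$, we have $\Lambda^9\le X\le\Lambda^{11}$. Choose a prime $H\in[X-X^{2/3},X]$. Then $H>D$ and

$$K-3\Lambda^9\le H\mu\le K-2\Lambda^9. \tag{1}$$

Identify $[H]$ with $\mathbb F_H$, and let $g$ be a uniformly random monic polynomial of degree $D$ over this field. Its values are uniform and $D$-wise independent. Regard them as integers in $[0,H)$ and set $\omega_i=(g(i)+\xi_i)/H$, where the $\xi_i$ are independent and uniform in $[0,1)$.

Let $F_0,F_1$ be the quantile functions of $\nu_0,\nu_1$. Define $\phi_i^S=F_0(\omega_i)$ for $i\in S$, and $\phi_i^S=F_1(\omega_i)$ otherwise. This gives the first property.

For an interval $J$ of residues, the nontrivial Fourier coefficients of its indicator, normalized by $1/H$, have absolute sum at most $1+\ln H$. By Fact 2.3, the number of $i$ with $g(i)\in J$ is within $(D-1)\sqrt H(1+\ln H)$ of $|J|$. Rounding endpoints, for every real interval $I\subseteq[0,1)$ we get

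$$\bigl|\,\#\{i:\omega_i\in I\}-H|I|\,\bigr|\le D\sqrt H(1+\ln H).$$

Apply this to the intervals $\{F_1>z\}$ and integrate over $z\in[0,Q]$. Changing the coordinates in $S$ moves the sum by at most $hQ$. Thus in every outcome

$$\Bigl|\sum_i\phi_i^S-H\mu\Bigr|\le2QD\sqrt H(1+\ln H)\le16\Lambda^8(1+11\ln\Lambda)\le\Lambda^9 .$$

The second property follows from (1) and $H(\mu-p)\le7Hp/\Lambda\le7\Lambda^9$. □

## 4. THE RELAY NETWORK

**Definition 4.1.** The *relay network* has $K$ *labels*, $5\Lambda^9$ *spare gates*, $8K$ *shared exits*, and $H$ *hubs*. Each hub consists of:

- $Q$ *gates*, each owning $\Lambda$ *ports*;
- layers $L_0,\dots,L_{2h-1}$ of $W$ vertices each, where $L_0$ is the set of ports;
- $h$ *private exits*.

For $1\le j<2h$, the edge set $E_j$ of the hub joins every vertex of $L_{j-1}$ to every vertex of $L_j$. The edge set $E_{2h}$ joins every vertex of $L_{2h-1}$ to the private exits of the hub and to all shared exits.

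The intended solution lets each label pick a different gate. It then routes all ports of the picked gates to exits along disjoint paths. This is far from possible, for the following reason.

**(B)** *The ports of any $n$ gates can reach at most $nh+8K$ exits.*

We describe the intended solution by equations. There is a variable $y_{ku}$ for each label $k$ and gate $u$, and a variable $x_u$ for each gate, spare gates included. There is a variable $x_v$ for each vertex of $L_1,\dots,L_{2h-1}$, and an *edge variable* $x_{vw}$ for each edge. For a port $v$ of gate $u$, the symbol $x_v$ means $x_u$. The *relations* are:

- (R1) $z^2=z$ for every variable $z$.
- (R2) $x_ex_{e'}=0$ for distinct edges with the same tail or the same head.
- (R3) $\sum_wx_{vw}=x_v$ for $v$ in $L_0,\dots,L_{2h-1}$, and $\sum_vx_{vw}=x_w$ for $w$ in $L_1,\dots,L_{2h-1}$.
- (R4) $\sum_uy_{ku}=1$ and $\sum_ky_{ku}=x_u$. Also, the product of two distinct $y$-variables with the same label or the same gate is zero.

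**Theorem 4.2.** *There is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $4r$ such that $\tilde{\mathbf E}[1]=1$ and:*

1. *$\tilde{\mathbf E}[gf]=0$ for every relation $g=0$ and every $f$ with $\deg(gf)\le4r$;*
2. *$\tilde{\mathbf E}[f^2]\ge0$ whenever $\deg f\le r$.*

The proof occupies Sections 4.1–4.4. We ignore the labels until Section 4.4.

In each hub, the variables $x_v$ with $v\in L_h$ are *middle*. The variables of its gates, of $L_1,\dots,L_{h-1}$ and of $E_1,\dots,E_h$ are *upper*. Its other variables are *lower*.

The *weight* of a monomial is its degree, with middle variables counted once and all others twice. The weight of a polynomial is the largest weight of its monomials. A polynomial is *short* if each monomial has fewer than $h$ edge variables. A monomial is *consistent* if it contains no pair of edges as in (R2).

A monomial *touches* a vertex if it contains the variable of that vertex or of an incident edge. It touches a gate if it contains the variable of the gate or of an edge leaving one of its ports. For a given monomial and hub, let $a_j$ be the number of touched vertices of $L_j$, and let $e_j$ be the number of distinct edges from $E_j$. For a consistent monomial, $e_j\le a_j$ and $e_{j+1}\le a_j$ for $1\le j<2h$.

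### 4.1 The lower half

Call $c\in\mathbb Z^H$ *admissible* if $h\le c_i\le W$ for all $i$ and $\sum_i(c_i-h)\le8K$. For such $c$, sample the middle and lower variables as follows. All choices are uniform and independent.

1. In hub $i$, choose $c_i$ active vertices in each of $L_h,\dots,L_{2h-1}$, and a bijection between each two consecutive active sets.
2. In each hub, match the private exits to $h$ of the active vertices of $L_{2h-1}$.
3. Map the remaining active vertices of the last layers of all hubs injectively to the shared exits.

Write $\mathbf E_c$ for the expectation. Every outcome satisfies all relations that involve only middle and lower variables.

**Lemma 4.3.** *Let $f$ be a short monomial in middle and lower variables. There is a polynomial $G_f$, of degree at most the weight of $f$, with $\mathbf E_c[f]=G_f(c)$ for all admissible $c$. If $f$ contains a middle variable of hub $i$, then $c_i$ divides $G_f$.*

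*Proof.* If $f$ is inconsistent, take $G_f=0$. Otherwise let $b_i$ be the number of its edges from hub $i$ to shared exits, and let $b=\sum_i b_i$. Then $\mathbf E_c[f]$ is $1/(8K)_b$ times the product over hubs of

$$(c_i-h)_{b_i}\ \prod_{j=h}^{2h-1}\frac{(c_i)_{a_j}}{(W)_{a_j}}\ \prod_{j=h+1}^{2h}\frac1{(c_i)_{e_j}} .$$

No denominator vanishes, since $c_i\ge h>e_j$.

As $f$ is short, each hub has an index $j_0\in\{h+1,\dots,2h\}$ with $e_{j_0}=0$. For $j<j_0$, cancel $(c_i)_{e_j}$ against $(c_i)_{a_j}$. For $j>j_0$, cancel it against $(c_i)_{a_{j-1}}$. No numerator is used twice, so the result is a polynomial.

Since $b_i\le e_{2h}$, each hub contributes degree at most $\sum_ja_j$. The total is at most the weight of $f$. Finally, the numerator $(c_i)_{a_h}$ was not used in the cancellation, and it is divisible by $c_i$ when $a_h\ge1$. □

We extend $f\mapsto G_f$ linearly to short polynomials.

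### 4.2 The upper half

Fix a hub $i$. Call $A\subseteq L_h$ *whole* if $|A|=\Lambda\phi$ for an integer $\phi\in\{0,\dots,Q\}$. Given a whole set $A$, set the middle variables to its indicator, and sample the upper variables as follows. Again all choices are uniform and independent.

1. Choose $\phi$ gates and make their ports active.
2. Choose $|A|$ active vertices in each of $L_1,\dots,L_{h-1}$.
3. Choose bijections between consecutive active sets, ending with $A$.

Write $\mathbf E[\,\cdot\mid A]$ for the expectation.

**Lemma 4.4.** *For each short monomial $f$ in the upper variables of hub $i$, there is a polynomial $T_if$ in its middle variables with $(T_if)(A)=\mathbf E[f\mid A]$ for all whole $A$, including $A=\emptyset$. Its degree is at most the weight of $f$, and $T_i1=1$.*

*Proof.* If $f$ is inconsistent, take $T_if=0$. Otherwise suppose it touches $a$ gates and the set $Z\subseteq L_h$. For a nonempty whole set $A$ of size $c$,

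$$\mathbf E[f\mid A]=x_Z\cdot\frac{(c/\Lambda)_a}{(Q)_a}\ \prod_{j=1}^{h-1}\frac{(c)_{a_j}}{(W)_{a_j}}\ \prod_{j=1}^{h}\frac1{(c)_{e_j}} .$$

Some $j_0\le h$ has $e_{j_0}=0$, and the cancellation of Lemma 4.3 removes all denominators that depend on $c$. Substitute $c=\sum_{v\in L_h}x_v$ to obtain $T_if$. Its degree is at most $|Z|+a+\sum_{1\le j<h}a_j$, which is at most the weight of $f$.

It remains to show that $(T_if)(\emptyset)=0$ if $f\neq1$. This is clear if $Z\ne\emptyset$ or $a\ge1$. Otherwise $e_h=0$, and we may cancel with $j_0=h$. The first touched layer $L_j$ then has $e_j=0$, so the factor $(c)_{a_j}$ survives and vanishes at $c=0$. □

Extend $T_i$ to all short polynomials by treating every variable other than the upper variables of hub $i$ as a coefficient. The maps $T_i$ commute, satisfy $T_i^2=T_i$, and do not increase weight.

The lower half will supply sets $A$ that are not whole. The next lemma shows that the relations hold there too.

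**Lemma 4.5.** *If a polynomial $F$ of degree at most $D$ in the middle variables of a hub vanishes on all whole sets, it vanishes on all subsets of $L_h$.*

*Proof.* The average of $x_Z$ over sets of size $c$ is $(c)_{|Z|}/(W)_{|Z|}$. So the average of $F^2$ over these sets is a polynomial in $c$ of degree at most $2D$. It has $Q+1>2D$ roots, and hence is zero. □

### 4.3 Gluing the halves

The spare gates make the total number of chosen gates exactly $K$. Let $C_i$ be the sum of the middle variables of hub $i$, and put $z=K-\sum_iC_i/\Lambda$. Define $T_0$ by sending a monomial in $k$ distinct spare gate variables to $(z)_k/(5\Lambda^9)_k$, with all other variables as coefficients. Then $T_0$ commutes with every $T_i$ and does not increase weight.

Let $T=T_0T_1\cdots T_H$. By Lemma 3.2, the vector $\Lambda\phi^\emptyset$ is always admissible. For a short polynomial $f$ without labels, define

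$$\tilde{\mathbf E}[f]=\mathop{\mathbf E}_{c=\Lambda\phi^\emptyset}\ \mathbf E_c[Tf]. \tag{2}$$

Clearly $\tilde{\mathbf E}[1]=1$. Every polynomial of degree at most $4r=h-1$ is short and has weight at most $D$.

**Lemma 4.6.** *Let $g=0$ be one of (R1)–(R3) without labels, or the equation $\sum_ux_u=K$ over all gates. Then $\tilde{\mathbf E}[gf]=0$ for every $f$ without labels such that $\deg(gf)\le4r$.*

*Proof.* We may assume that $f$ is a monomial. If $g$ involves only middle and lower variables, then $T(gf)=g\,Tf$, which vanishes in every outcome of the lower half.

Suppose $g$ involves upper and middle variables of hub $i$ only, and vanishes in every outcome of Section 4.2. Let $f_i$ be the part of $f$ in the upper variables of that hub. Then $T_i(gf_i)$ vanishes on whole sets. By Lemma 4.5 it vanishes on all sets, so $\tilde{\mathbf E}[gf]=0$. This covers the remaining relations of the hubs. It also covers the equation $\sum_{u\text{ in hub }i}x_u=C_i/\Lambda$.

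For spare gates, (R1) holds by the definition of $T_0$. If $U$ is a set of $k$ spare gates and $n=5\Lambda^9$, then

$$T_0\Bigl(x_U\sum_{u\text{ spare}}x_u\Bigr)=k\frac{(z)_k}{(n)_k}+(n-k)\frac{(z)_{k+1}}{(n)_{k+1}}=z\,T_0(x_U).$$

So the equation $\sum_{u\text{ spare}}x_u=z$ is respected as well. Adding the equations of the hubs gives $\sum_ux_u=K$. □

We now come to the central step.

**Lemma 4.7.** *If $f$ has no labels and $\deg f\le2r$, then $\tilde{\mathbf E}[f^2]\ge0$.*

*Proof.* For $S\subseteq[H]$ let

$$f_S=\prod_{i\in S}(1-T_i)\prod_{i\in[H]\setminus S}T_i\ f .$$

Then $f=\sum_Sf_S$. The map $1-T_i$ kills every monomial without an upper variable of hub $i$, so $f_S=0$ when $|S|>2r$. Each product $f_Sf_{S'}$ is short and has weight at most $8r\le D$.

If $i\in S\setminus S'$, then $f_{S'}$ has no upper variable of hub $i$. Hence $T_i(f_Sf_{S'})=f_{S'}\,T_if_S=0$. It follows that

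$$\tilde{\mathbf E}[f^2]=\sum_{|S|\le 2r}\tilde{\mathbf E}[f_S^2].$$

Fix $S$, and let $G$ be the polynomial that Lemma 4.3 associates with $T(f_S^2)$. Its degree is at most $D$. By Lemma 3.2 we may change the distribution:

$$\tilde{\mathbf E}[f_S^2]=\mathbf E\bigl[G(\Lambda\phi^\emptyset)\bigr]=\mathbf E\bigl[G(\Lambda\phi^S)\bigr].$$

We show that $G(c)\ge0$ for every outcome $c=\Lambda\phi^S$.

*Case 1: $c_i=0$ for some $i\in S$.* Here $c$ is not admissible, so we argue algebraically. Let $\pi$ be the substitution of zero for all upper and middle variables of hub $i$. Lemma 4.4 with $A=\emptyset$ says that $\pi T_i=\pi$. Since $i\in S$, this gives $\pi f_S=0$, and then

$$\pi T_i(f_S^2)=(\pi f_S)^2=0.$$

So every monomial of $T_i(f_S^2)$ contains a middle variable of hub $i$. The other factors of $T$ treat middle variables as coefficients, so the same is true of $T(f_S^2)$. By Lemma 4.3, $c_i$ divides $G$, and $G(c)=0$.

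*Case 2: $c_i>0$ for all $i\in S$.* Now $c_i$ is a positive multiple of $\Lambda$ for each $i\in S$. All coordinates are integers in $[h,W]$, and

$$\sum_i(c_i-h)=\Lambda\sum_i(\phi_i^S-p)\le8K.$$

Thus $c$ is admissible and $G(c)=\mathbf E_c[T(f_S^2)]$.

Fix an outcome of the lower half. The middle sets of the hubs in $S$ are whole, and $f_S$ has no upper variables of other hubs. By Lemma 4.4, the value of $T(f_S^2)$ is therefore the true expectation of $T_0(f_S^2)$ over independent upper halves of the hubs in $S$.

Fix these upper halves too. Then $f_S$ is a polynomial of degree at most $2r$ in the $5\Lambda^9$ spare gate variables. By Lemma 3.2, $z=K-\sum_i\phi_i^S$ lies in $[\Lambda^9,4\Lambda^9]$. Fact 2.2 gives $T_0(f_S^2)\ge0$. Hence $G(c)\ge0$. □

### 4.4 Adding the labels

*Proof of Theorem 4.2.* Write a monomial as $Yf$, where $Y$ contains the $y$-variables and $f$ the rest. If the distinct variables of $Y$ match $e$ labels to a set $U$ of $e$ gates, define

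$$\tilde{\mathbf E}[Yf]=\tilde{\mathbf E}[x_Uf]/(K)_e. \tag{3}$$

If they do not form a matching, define $\tilde{\mathbf E}[Yf]=0$. The relations of Lemma 4.6 remain valid, and the quadratic relations on the $y$-variables hold by definition.

For the linear relations in (R4) we may assume that $Y$ is a matching. They are immediate if the label or gate in question occurs in $Y$. For a label $k$ that does not occur, Lemma 4.6 gives

$$\sum_u\tilde{\mathbf E}[y_{ku}Yf]=\frac{\sum_{u\notin U}\tilde{\mathbf E}[x_ux_Uf]}{(K)_{e+1}}=\frac{(K-e)\,\tilde{\mathbf E}[x_Uf]}{(K)_{e+1}}=\tilde{\mathbf E}[Yf].$$

For a gate $u\notin U$,

$$\sum_k\tilde{\mathbf E}[y_{ku}Yf]=\frac{(K-e)\,\tilde{\mathbf E}[x_ux_Uf]}{(K)_{e+1}}=\tilde{\mathbf E}[x_uYf].$$

It remains to prove that the form $\tilde{\mathbf E}[ff']$ on polynomials of degree at most $r$ is positive semidefinite. Its matrix in the monomial basis commutes with permutations of the labels. So does the orthogonal projection onto the span of its eigenvectors with negative eigenvalues.

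If that span is nonzero, some monomial has a nonzero projection $f$. After permuting labels, this monomial uses only the labels $1,\dots,r$. Then $\tilde{\mathbf E}[f^2]<0$, and $f$ is invariant under permutations of the labels greater than $r$. We show that this is impossible.

The polynomial $f$ is its own average over these permutations. Modulo the relations, the part of a monomial that uses labels greater than $r$ is either zero or a matching $y_{k_1u_1}\cdots y_{k_eu_e}$. By (R4), the average of such a matching is equivalent to

$$\frac1{(K-r)_e}\prod_{j=1}^e\Bigl(x_{u_j}-\sum_{k\le r}y_{ku_j}\Bigr).$$

So we may assume that $f$ uses only the labels $1,\dots,r$ and still has degree at most $r$.

For a tuple $U=(u_1,\dots,u_r)$ of distinct gates, let $f^U$ be obtained from $f$ by setting $y_{ku}=1$ if $u=u_k$, and $y_{ku}=0$ otherwise. Multiply $f^2$ by $\prod_{k\le r}\sum_uy_{ku}$, and use the relations and (3). This gives

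$$\tilde{\mathbf E}[f^2]=\sum_U\tilde{\mathbf E}\bigl[y_{1u_1}\cdots y_{ru_r}(f^U)^2\bigr]=\frac1{(K)_r}\sum_U\tilde{\mathbf E}\bigl[(x_Uf^U)^2\bigr].$$

All degrees here are at most $4r$, and every term is nonnegative by Lemma 4.7. □

### 4.5 Transfer to linear programs

Call an affine form $\ell$ in the network variables *Boolean* if $\ell^2-\ell$ is a sum of multiples of relations, each of degree at most two. Examples are $0$, $1$, any variable, and any sum of edge variables with a common head. If $\ell$ is Boolean, so is $1-\ell$, and so is any form equal to $\ell$ modulo the linear relations.

**Lemma 4.8.** *Suppose we substitute a Boolean form for each variable of an LP. Suppose that each equation of the LP then follows from the linear relations, and that the slack of each inequality is Boolean. Then level $t$ of sum-of-squares over the LP is feasible.*

*Proof.* Compose the substitution with the functional of Theorem 4.2. Substitution does not raise degrees, so the first two conditions of Definition 2.1 hold. For a slack $\ell$ and $\deg f\le t$, we have $\tilde{\mathbf E}[\ell f^2]=\tilde{\mathbf E}[(\ell f)^2]\ge0$. □

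## 5. MAXMINDEGREE ARBORESCENCE INSTANCES

In the relay network a vertex has one successor, whereas in a pyramid it needs $M$. We therefore replace each vertex of $L_j$ by a block of $M^j$ vertices.

Take $\Lambda=M^{2h}$, which meets the requirements of Section 2.3 when $M\ge M_0$. The digraph is built as follows, with all trees directed away from their roots.

1. The source is the root of a complete $M$-ary tree of depth $20h$. Its $K$ leaves are the labels.
2. Each gate in a hub becomes $M$ complete $M$-ary trees of depth $2h-1$. Their $\Lambda$ leaves are the ports of the gate.
3. Each spare gate becomes $M$ complete $M$-ary trees of depth $4h-1$, whose leaves are sinks.
4. The roots of the trees in steps 2 and 3 are called *tops*. Every label has an edge to every top.
5. Each $v\in L_j$ becomes the vertices $(v,\sigma)$ with $\sigma\in[M]^j$. A port $v$ is identified with $(v,\text{empty word})$. Each exit $w$ becomes the sinks $(w,\sigma)$ with $\sigma\in[M]^{2h}$.
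6. Each edge $vw$ of the network gives all the edges $(v,\sigma)\to(w,\sigma a)$ with $a\in[M]$.

The digraph is layered, with one source and depth $24h$. Each hub contributes $O(\Lambda^4)$ vertices, and the rest of the graph has $O(\Lambda^{11})$. The total is at most $\Lambda^{16}=M^{32h}\le M^{288t}$. Theorem 1.1 therefore follows from the next two lemmas.

**Lemma 5.1.** *The optimum is less than $M^{19/20}$.*

*Proof.* Suppose there is a $d$-pyramid with $d=\lceil M^{19/20}\rceil$. Then $d\le M$ and $d^{2h}\ge\Lambda^{0.95}$. The pyramid contains at least $d^{20h+1}\ge\Lambda^{9.5}d$ tops. Only $5\Lambda^9M$ tops belong to spare gates, and $\sqrt\Lambda=M^h\ge10M$. So the number $n$ of its tops in hubs is at least $\Lambda^{9.5}d/2$.

In the pyramid, these tops have at least $nd^{4h-1}\ge n\Lambda^{1.9}/d$ distinct sinks as descendants. By (B), they can reach at most $(nh+8K)\Lambda$ sinks. Hence

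$$\Lambda^{0.9}\le hd+\frac{8Kd}{n}\le hM+16\sqrt\Lambda\le17\sqrt\Lambda,$$

which is false for large $\Lambda$. □

**Lemma 5.2.** *Level $t$ of sum-of-squares is feasible for the value $M$, over both LPs.*

*Proof.* Partition the edges leaving each non-sink into *stars* of $M$ edges, and give each star a Boolean form.

| Vertex | Star | Form |
|---|---|---|
| inner vertex of the source tree | edges to its children | $1$ |
| label $k$ | edges to the tops of gate $u$ | $y_{ku}$ |
| inner vertex of a tree of gate $u$ | edges to its children | $x_u$ |
| $(v,\sigma)$ | edges to $(w,\sigma a)$, $a\in[M]$ | $x_{vw}$ |

For the natural LP, substitute for each edge the form of its star. By (R3) and (R4), the in-degree is $1$ in the source tree, $x_u$ in the trees of gate $u$, and $x_v$ at a non-sink $(v,\sigma)$. At a sink $(w,\sigma)$ it is $\sum_vx_{vw}$. All of these forms are Boolean. At each non-sink, the forms of the stars add up to the in-degree, which gives the out-degree equation. So Lemma 4.8 applies.

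For the configuration LP, the endpoints of a star form a valid bundle, and we give this bundle the form of the star. For a non-source player $v$, give the bundle $\{v\}$ the form $1-\mathrm{in}(v)$. Give all other bundles the form $0$.

The forms of each player add up to $1$. The usage of an item $v$ is $1$ if $v$ is not a sink, and $\mathrm{in}(v)$ if it is. Lemma 4.8 applies again. □

## 6. DEGREETHREE INSTANCES

In general MaxMin Allocation, a chain of items with infinite utility passes a demand along without branching. The blocks of Section 5 are then unnecessary, and the instance has size polynomial in $t$.

*Proof of Theorem 1.3.* Take $\Lambda=h^2$, with $t$ large enough that $\Lambda\ge\Lambda_0$. The players are the labels, the gates in hubs, and the vertices of all layers. The items are all gates, the vertices of all layers, and the exits. The nonzero utilities are as follows.

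- A label has utility $\infty$ for every gate item.
- A gate has utility $\infty$ for its own item, and $1$ for each of its ports.
- A vertex has utility $\infty$ for its own item and for the item of each out-neighbor.

There are at most $\Lambda^{15}=h^{30}$ players and items.

*The optimum.* Consider an allocation of value at least $d\ge1$. Every label receives a gate item. So $n\ge K-5\Lambda^9\ge K/2$ gates in hubs lose their own items, and each of them receives at least $d$ ports.

A vertex that loses its own item must receive the item of an out-neighbor. Following these choices gives $nd$ disjoint paths from the ports to exits. By (B), $nd\le nh+8K$. Hence the optimum is at most $h+16$.

*The relaxation.* For the target $\Lambda$, use the following forms, and $0$ for all other bundles.

- Label $k$ takes $\{u\}$ with form $y_{ku}$.
- Gate $u$ takes $\{u\}$ with form $1-x_u$, and the set of its ports with form $x_u$.
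- Vertex $v$ takes $\{v\}$ with form $1-x_v$, and $\{w\}$ with form $x_{vw}$.

The forms of each player add up to $1$. The usage of a spare gate $u$ is $x_u$, that of an exit $w$ is $\sum_vx_{vw}$, and that of any other item is $1$. By Lemma 4.8, level $t$ is feasible. The gap is at least $h^2/(h+16)\ge t$.

*Reducing the degree.* We use the gadget of Bateni et al. [2009, Theorem 2.4]. Replace an item that has $q$ interested players by $q$ copies, one for each of them. Add $q-1$ new players, the $k$th of whom has utility $\infty$ for copies $k$ and $k+1$. Each copy is useful to at most three players, and the size remains polynomial in $t$. In an allocation of positive value, the new players leave at most one copy. So the optimum does not increase.

Let $\ell_k$ be the form with which the $k$th interested player used the original item. By the relations, $\ell_k\ell_{k'}$ vanishes in degree two for $k\ne k'$. Hence each $A_k=\ell_1+\dots+\ell_k$ is Boolean.

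Let the original players use their own copies. Let the $k$th new player take copy $k$ with form $1-A_k$, and copy $k+1$ with form $A_k$. The last copy then has usage $A_q$, and every other copy has usage $1$. Lemma 4.8 still applies. □

## 7. CONCLUDING REMARKS

We have shown that the tradeoff between rounds and approximation found by Bateni et al. has the right exponent up to a constant factor, and that semidefinite constraints do not improve it. We have not determined that constant. Nor have we decided whether the particular graphs of Bamas survive $\Omega(\ell)$ rounds.

Our bounds concern hierarchies over the natural LP and the configuration LP. They do not extend to arbitrary relaxations. Indeed, for small fixed $\epsilon$, the polynomial time algorithm of Chakrabarty et al. has a better guarantee than the relaxations in Theorem 1.3. Their LP records, for each unit of flow, the sequence of players that caused it. In our network, the hierarchy can recover this information only by following the flow through every layer. It would be interesting to find a general lift-and-project operator that introduces such variables by itself.
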